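\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[2]{\par\medskip\noindent\textbf{#1~\ref{#2}.}\itshape}{\par}

\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\Bel}{Bel}
\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\ES}{\mathbb{E}}
\newcommand{\States}{\mathcal{E}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent\textbf{#1.}}

\title{A Simple Proof of the Realizability Theorems for\\ Revision and Contraction in Epistemic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

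\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two theorems by which Sauerwald and Thimm determine, over a finite propositional signature, the epistemic spaces that admit AGM contraction and those that admit AGM revision. We list belief sets that the space provides and take the first one that fits the input. One observation about such lists yields the supplementary postulates for both kinds of change, and no representation theorem is needed. For revision, the same argument gives a modified characterization for infinite signatures.
\end{abstract}

\section{Introduction}
The AGM theory of belief change \citep{AGM} prescribes how a rational agent takes up and gives up beliefs. In an epistemic space \citep{SKP}, the agent has a fixed supply of states, and every change must end in one of them. If the supply lacks certain belief sets, the AGM postulates cannot be met.

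\citet{ST} settled this \emph{realizability} problem for finite propositional signatures. Call a set of interpretations \emph{available} if it is the model set of some state. Their two main theorems say that contraction is realizable exactly when the available sets are closed under supersets, and revision exactly when they are closed under subsets and include all singletons. Their proof for contraction applies, in both directions, an adaptation of the representation theorem of \citet{KP}. Their proof for revision is a separate case analysis. We know of no other proof of these theorems.

In this paper, we obtain both theorems by searching a list of available sets for the first entry that intersects a given set. Selection of this kind is familiar from \citet{Grove} and \citet{BCGM}. It suits the realizability problem because its result belongs to the space by construction. The paper contains the following:
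\begin{itemize}
\item{[Contraction]} The contraction theorem is proved from the postulates alone. The representation theorem is dispensed with, and so are total preorders and faithful assignments.
\item{[Revision]} The revision theorem is proved from the same observation. The proof of sufficiency does not distinguish inputs that agree with the prior beliefs from inputs that contradict them.
\item{[Infinite Signatures]} The argument for revision makes no essential use of singletons. With the axiom of choice, it characterizes realizability of revision over any propositional signature, by two conditions that replace the original ones.
\end{itemize}
Both theorems are proved at full strength: there may be infinitely many states, several states may share a belief set, and beliefs and inputs may be inconsistent. The complete proofs are in Appendix~\ref{sec:supp} and use no result from the belief change literature.

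\section{Propositional Logic, Lists and First Hits}
Let $\Lang$ be the propositional language over a signature $\Sigma$, which is finite except in Section~\ref{sec:infinite}, and let $\Omega=\{\omega_1,\dots,\omega_n\}$ be the set of interpretations. We write $\Mod{\alpha}$ and $\Mod{L}$ for the model sets of $\alpha\in\Lang$ and $L\subseteq\Lang$. As $\Sigma$ is finite, every subset of $\Omega$ has the form $\Mod{\alpha}$. We put $\Cn(L)=\{\beta\mid\Mod{L}\subseteq\Mod{\beta}\}$ and $L+\alpha=\Cn(L\cup\{\alpha\})$, and call $L$ a \emph{belief set} if $L=\Cn(L)$. A set \emph{meets} another if the two have a common element, and \emph{misses} it otherwise.

Consider a finite list of subsets of $\Omega$ that together cover $\Omega$. The \emph{first hit} $F(A)$ of a non-empty $A\subseteq\Omega$ is the first entry that meets $A$. We let $F(\emptyset)$ be the first entry of the list. The entries before $F(A)$ miss $A$, so they miss every subset of $A$. Hence:
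\begin{equation}\tag{FH}\label{FH}
\text{If } B\subseteq A \text{ and } F(A) \text{ meets } B, \text{ then } F(B)=F(A).
\end{equation}

\section{Epistemic Spaces and the AGM Postulates}
We work in the setting of \citet{ST}.

\begin{definition}
An \emph{epistemic space} $\ES=\langle\States,\Bel\rangle$ consists of a non-empty set $\States$ of \emph{states} and a map $\Bel$ that assigns a belief set to each state. A \emph{belief change operator} for $\ES$ is a map from $\States\times\Lang$ to $\States$.
\end{definition}
We abbreviate $\Mod{\Bel(\Psi)}$ by $\Mod{\Psi}$ and call the sets $\Mod{\Psi}$ with $\Psi\in\States$ \emph{available}. Fix, for every available set, one state that has it as its model set. To define an operator, it then suffices to name an available set for each state and each input.

\myparagraph{Revision}
The postulates for revision are those of \citet{DP}.
\begin{definition}
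A belief change operator $\star$ is an \emph{AGM revision operator} if for all $\Psi,\alpha,\beta$:
\begin{description}\itemsep0pt
\item[\normalfont(R1)] $\alpha\in\Bel(\Psi\star\alpha)$
\item[\normalfont(R2)] If $\Bel(\Psi)+\alpha$ is consistent, then $\Bel(\Psi\star\alpha)=\Bel(\Psi)+\alpha$
\item[\normalfont(R3)] If $\alpha$ is consistent, then so is $\Bel(\Psi\star\alpha)$
\item[\normalfont(R4)] If $\alpha\equiv\beta$, then $\Bel(\Psi\star\alpha)=\Bel(\Psi\star\beta)$
\item[\normalfont(R5)] $\Bel(\Psi\star(\alpha\land\beta))\subseteq\Bel(\Psi\star\alpha)+\beta$
\item[\normalfont(R6)] If $\Bel(\Psi\star\alpha)+\beta$ is consistent, then $\Bel(\Psi\star\alpha)+\beta\subseteq\Bel(\Psi\star(\alpha\land\beta))$
\end{description}
\end{definition}

\myparagraph{Contraction}
The postulates for contraction follow \citet{KP}.
\begin{definition}
A belief change operator $\div$ is an \emph{AGM contraction operator} if for all $\Psi,\alpha,\beta$:
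\begin{description}\itemsep0pt
\item[\normalfont(C1)] $\Bel(\Psi\div\alpha)\subseteq\Bel(\Psi)$
\item[\normalfont(C2)] If $\alpha\notin\Bel(\Psi)$, then $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)$
\item[\normalfont(C3)] If $\alpha\not\equiv\top$, then $\alpha\notin\Bel(\Psi\div\alpha)$
\item[\normalfont(C4)] $\Bel(\Psi)\subseteq\Bel(\Psi\div\alpha)+\alpha$
\item[\normalfont(C5)] If $\alpha\equiv\beta$, then $\Bel(\Psi\div\alpha)=\Bel(\Psi\div\beta)$
\item[\normalfont(C6)] $\Bel(\Psi\div\alpha)\cap\Bel(\Psi\div\beta)\subseteq\Bel(\Psi\div(\alpha\land\beta))$
\item[\normalfont(C7)] If $\beta\notin\Bel(\Psi\div(\alpha\land\beta))$, then $\Bel(\Psi\div(\alpha\land\beta))\subseteq\Bel(\Psi\div\beta)$
\end{description}
\end{definition}
Either kind of change is \emph{realizable} in $\ES$ if $\ES$ has an operator of that kind.

\section{Realizability of Contraction by First Hits}
The first of the two theorems reads as follows.
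\begin{theorem}[{\citealp[Theorem~6]{ST}}]\label{thm:con}
Over a finite signature, an epistemic space has an AGM contraction operator if and only if:
\begin{description}
\item[\normalfont(ZC)] Every superset in $\Omega$ of an available set is available.
\end{description}
\end{theorem}
For a state $\Psi$ with $K=\Mod{\Psi}$, the proof uses the list
\[
K,\quad K\cup\{\omega_1\},\quad\dots,\quad K\cup\{\omega_n\}.
\]
No contraction operator can do without these sets, because contracting by a formula that is false only at $\omega_i$ must give $K\cup\{\omega_i\}$. No further sets are needed, because $\Mod{\Psi\div\alpha}=F(\Mod{\neg\alpha})$ satisfies all the postulates. In words, the agent moves to the first entry in which $\alpha$ is not believed.

\begin{example}
Let $\Sigma=\{a,b\}$, enumerate $\Omega$ as $ab,a\overline{b},\overline{a}b,\overline{a}\overline{b}$, and let the available sets be those that contain $ab$. For $K=\{ab\}$, the list is, up to a repetition,
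\[
\{ab\},\quad\{ab,a\overline{b}\},\quad\{ab,\overline{a}b\},\quad\{ab,\overline{a}\overline{b}\}.
\]
Contraction by $a$ gives the third entry and contraction by $b$ the second. Contraction by $a\land b$ gives the earlier of these two, which is the reason for \textup{(C6)} and \textup{(C7)}.
\end{example}

\section{Realizability of Revision by First Hits}
We turn to the second theorem.
\begin{theorem}[{\citealp[Theorem~12]{ST}}]\label{thm:rev}
Over a finite signature, an epistemic space has an AGM revision operator if and only if:
\begin{description}\itemsep0pt
\item[\normalfont(ZR1)] Every singleton $\{\omega\}\subseteq\Omega$ is available.
\item[\normalfont(ZR2)] Every subset of an available set is available.
\end{description}
\end{theorem}
Here any list of available sets will do, provided that it begins with $\Mod{\Psi}$ and covers $\Omega$. We put $\Mod{\Psi\star\alpha}=F(\Mod{\alpha})\cap\Mod{\alpha}$. Thus the agent moves to the first entry that is consistent with $\alpha$ and then adds $\alpha$.

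\begin{example}
Let $\Sigma=\{a,b\}$, and let the available sets be $\emptyset$, the singletons and $S=\{\overline{a}b,\overline{a}\overline{b}\}$. For $\Mod{\Psi}=\{ab\}$, take a list that begins with $\{ab\},S$. Revision by $\neg a$ gives $S$, and revision by $\neg b$ gives $\{\overline{a}\overline{b}\}$.
\end{example}

Sauerwald and Thimm call an AGM operator \emph{linear} if there is one linear order $\ll$ on $\Omega$, shared by all states, with the following property. For contraction, $\Mod{\Psi\div\alpha}=\Mod{\Psi}\cup\min(\Mod{\neg\alpha},\ll)$ whenever $\Mod{\Psi}$ misses $\Mod{\neg\alpha}$. For revision, $\Mod{\Psi\star\alpha}=\min(\Mod{\alpha},\ll)$ whenever $\Mod{\Psi}$ misses $\Mod{\alpha}$. Here $\min(A,\ll)$ is the set of minimal elements of $A$. Their result that linear operators always suffice can be read off our lists.
\begin{corollary}\label{cor:linear}
Over a finite signature, if AGM contraction or AGM revision is realizable in an epistemic space, then it is realized by a linear operator.
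\end{corollary}

\section{Consequences for Infinite Signatures}\label{sec:infinite}
\citet{ST} conjecture that their results extend to more expressive settings. For revision over an infinite signature, our proof extends once the list is allowed to be a well-ordered sequence. We assume the axiom of choice and keep all other definitions.

\begin{proposition}\label{prop:infinite}
Over any propositional signature, an epistemic space has an AGM revision operator if and only if:
\begin{description}\itemsep0pt
\item[\normalfont(E1)] For every consistent $\alpha$, some available set meets $\Mod{\alpha}$.
\item[\normalfont(E2)] For every available $K$ and every $\alpha$, the set $K\cap\Mod{\alpha}$ is available.
\end{description}
\end{proposition}
The original conditions cannot be kept. Let $\Sigma$ be infinite, $\States=\Lang$ and $\Bel(\varphi)=\Cn(\{\varphi\})$. This space satisfies (E1) and (E2). It violates both (ZR1) and (ZR2), since no formula has exactly one model.

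\section{Conclusion and Discussion}
We have derived both realizability theorems from the postulates and the observation \eqref{FH}. We close by comparing the proof with earlier work.

\myparagraph{The Original Proofs}
The simplification is greatest for contraction. \citet{ST} construct a total preorder for each state, which has to be faithful and compatible with their operator. They then obtain (C1)--(C7) from the representation theorem, whose other direction they use for necessity. Our operator yields the same belief sets as theirs, but once it is described by first hits, the whole verification takes a few lines. For revision, they define the operator by two cases, show in three cases that its values exist, and treat two non-trivial cases for (R5) and (R6). Here these steps are one formula, one use of (ZR2) and one use of \eqref{FH}. The inputs on which we test an operator for necessity are theirs.

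\myparagraph{Lists and Orders of Sets}
We claim no novelty for first hits as a way of changing beliefs. For a nested list, $F(A)\cap A$ is revision by the spheres of \citet{Grove}. Moving to the first theory in a sequence that does not contain the input is the idea of linear liberation \citep{BCGM}, and the passage from $F(A)$ to $F(A)\cap A$ is the identity of \citet{Levi}. Our contraction is a maxichoice contraction \citep{AM}, and \eqref{FH} is a form of the choice axiom of \citet{Arrow}. Contraction with a restricted supply of outcomes is studied by \citet{Hansson}, and choice by linear orders of sets by \citet{Lehmann} and \citet{SSFM}. What we add is that lists of available sets settle realizability directly.

\myparagraph{Future Work}
We have not treated contraction over infinite signatures, where adding one interpretation at a time no longer reaches every superset. Nor have we considered iteration postulates, under which the lists of different states could not be chosen independently.

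\appendix
\section{Supplementary Material}\label{sec:supp}

\subsection{Background}
We first rewrite the postulates in terms of model sets. For belief sets $L$ and $L'$, we have $L\subseteq L'$ iff $\Mod{L'}\subseteq\Mod{L}$, and $\alpha\notin L$ iff $\Mod{L}$ meets $\Mod{\neg\alpha}$. Moreover, $\Mod{L+\alpha}=\Mod{L}\cap\Mod{\alpha}$ and $\Mod{L\cap L'}=\Mod{L}\cup\Mod{L'}$.

Each postulate concerns a single prior state $\Psi$. Let $K=\Mod{\Psi}$. The operators that we construct have the form $\Mod{\Psi\div\alpha}=c(\Mod{\neg\alpha})$ and $\Mod{\Psi\star\alpha}=r(\Mod{\alpha})$, with maps $c$ and $r$ that depend on $\Psi$. So (C5) and (R4) hold. The other postulates say the following, where $A,B$ stand for $\Mod{\neg\alpha},\Mod{\neg\beta}$ in contraction and for $\Mod{\alpha},\Mod{\beta}$ in revision.
\begin{center}
\begin{tabular}{ll}
(C1) & $K\subseteq c(A)$\\
(C2) & If $K$ meets $A$, then $c(A)\subseteq K$\\
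(C3) & If $A\neq\emptyset$, then $c(A)$ meets $A$\\
(C4) & $c(A)\subseteq K\cup A$\\
(C6) & $c(A\cup B)\subseteq c(A)\cup c(B)$\\
(C7) & If $c(A\cup B)$ meets $B$, then $c(B)\subseteq c(A\cup B)$\\[1.5ex]
(R1) & $r(A)\subseteq A$\\
(R2) & If $K$ meets $A$, then $r(A)=K\cap A$\\
(R3) & If $A\neq\emptyset$, then $r(A)\neq\emptyset$\\
(R5) and (R6) & If $r(A)$ meets $B$, then $r(A\cap B)=r(A)\cap B$
\end{tabular}
\end{center}
For the last line, note that (R5) says $r(A)\cap B\subseteq r(A\cap B)$, which is trivial when $r(A)$ misses $B$.

\subsection{Proofs}

\begin{restated}{Theorem}{thm:con}
Over a finite signature, an epistemic space has an AGM contraction operator if and only if \textup{(ZC)} every superset in $\Omega$ of an available set is available.
\end{restated}
\begin{proof}
Let $\div$ be an AGM contraction operator, and let $\alpha$ be false exactly at $\omega$. By (C1) and (C3), $\Mod{\Psi\div\alpha}$ includes $\Mod{\Psi}\cup\{\omega\}$, and by (C4) it contains nothing else. So adding one interpretation preserves availability. Since $\Omega$ is finite, (ZC) follows.

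Conversely, assume (ZC). Given $K=\Mod{\Psi}$, take the list $K,K\cup\{\omega_1\},\dots,K\cup\{\omega_n\}$ of available sets and put $c(A)=F(A)$. Every entry includes $K$, which gives (C1). The list begins with $K$, which gives (C2). The definition of $F$ gives (C3). If $F(A)=K\cup\{\omega_i\}\neq K$, then this set meets $A$ while $K$ does not, so $\omega_i\in A$. This gives (C4).

By \eqref{FH}, $F(A\cup B)$ equals $F(B)$ if it meets $B$, which gives (C7). Likewise, it equals $F(A)$ if it meets $A$. It meets one of the two unless $A=B=\emptyset$, so it always equals $F(A)$ or $F(B)$. This gives (C6).
\end{proof}

\begin{restated}{Theorem}{thm:rev}
Over a finite signature, an epistemic space has an AGM revision operator if and only if \textup{(ZR1)} every singleton is available and \textup{(ZR2)} every subset of an available set is available.
\end{restated}
\begin{proof}
Let $\star$ be an AGM revision operator, and let $\Mod{\alpha}=M$. Then $\Mod{\Psi\star\alpha}=M$ holds by (R1) and (R3) if $|M|\leq1$, and by (R2) if $\emptyset\neq M\subseteq\Mod{\Psi}$. Since $\States\neq\emptyset$, (ZR1) and (ZR2) follow.

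Conversely, assume (ZR1) and (ZR2). Given $K=\Mod{\Psi}$, take a list of available sets that begins with $K$ and covers $\Omega$; one exists by (ZR1). Put $r(A)=F(A)\cap A$, which is available by (ZR2) and satisfies (R1). The list begins with $K$, which gives (R2). The definition of $F$ gives (R3). If $r(A)$ meets $B$, then $F(A)$ meets $A\cap B$, so \eqref{FH} yields
\[
r(A\cap B)=F(A)\cap A\cap B=r(A)\cap B .
\]
This gives (R5) and (R6).
\end{proof}

\begin{restated}{Corollary}{cor:linear}
Over a finite signature, if AGM contraction or AGM revision is realizable in an epistemic space, then it is realized by a linear operator.
\end{restated}
\begin{proof}
Use the operators just constructed, with the list $K,\{\omega_1\},\dots,\{\omega_n\}$ for revision, and let $\omega_1\ll\dots\ll\omega_n$. If $K$ misses $A$, then $c(A)=K\cup\min(A,\ll)$ and $r(A)=\min(A,\ll)$. This includes the case $A=\emptyset$.
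\end{proof}

\begin{restated}{Proposition}{prop:infinite}
Over any propositional signature, an epistemic space has an AGM revision operator if and only if it satisfies \textup{(E1)} and \textup{(E2)}.
\end{restated}
\begin{proof}
Let $\star$ be an AGM revision operator. For consistent $\alpha$, the set $\Mod{\Psi\star\alpha}$ meets $\Mod{\alpha}$ by (R1) and (R3), so (E1) holds. The set $\Mod{\Psi}\cap\Mod{\alpha}$ equals $\Mod{\Psi\star\alpha}$ by (R2) if it is non-empty, and $\Mod{\Psi\star\bot}$ by (R1) otherwise. So (E2) holds.

Conversely, given $K=\Mod{\Psi}$, well-order the available sets with $K$ first. By (E1), the first hit $F(A)$ exists whenever $A$ is the model set of a formula, and \eqref{FH} holds for such sets for the same reason as before. By (E2), $r(A)=F(A)\cap A$ is available. The verification of the postulates in the proof of Theorem~\ref{thm:rev} needs $F$ only on model sets of formulas, so it applies unchanged.
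\end{proof}

\end{document}
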